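# When Few Chores Make Many Equilibria: Tight Counts and Conditional Lower Bounds for Dividing Mixed Manna

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study competitive equilibria of mixed manna with $n$ agents, $m$ items, and separable piecewise-linear concave utilities with at most $S$ segments. For negative instances with a constant number $d$ of linear chores, Garg, Hoefer, McGlaughlin, and Schmalhofer find all equilibria by inspecting $O(m^dn^{3d}S^{2d})$ cells. We determine how far this bound can be lowered. For every fixed $d\ge2$ and all sufficiently large $n,m,S$, the maximum number of connected components of the set of equilibrium prices is $\Theta(m^{d-1}(nS)^{2d-3})$, and this many cells suffice. For markets with $d$ agents the answer is $\Theta(m^{d-1}S^{2d-3})$. Both lower bounds are unconditional and hold for equal incomes. We also show that, unless End-of-Line has subexponential algorithms, even one equilibrium cannot be found in time $f(n+m)N^{o(n+m)}$, where $N$ is the input length. This holds for negative instances with linear chores, and for markets with only goods.

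## 1 Introduction

A competitive equilibrium from equal incomes (CEEI) divides items by giving all agents the same budget and finding prices that clear the market. The outcome is envy-free and Pareto-optimal. Bogomolnaia et al. [3] developed this rule for *mixed manna*, where some items are goods and others are chores that someone must do. There can be many equilibria, and the agents may disagree about which is best. It is therefore useful to compute all of them.

For separable piecewise-linear concave (SPLC) utilities, finding even one equilibrium is PPAD-hard [9]. Garg, Hoefer, McGlaughlin, and Schmalhofer [12] identify three cases in which all equilibria can nevertheless be computed in polynomial time. The first two are a constant number of agents and a constant number of items. The third, their main result, is a constant number of linear chores in a *negative* instance, one in which the chores outweigh the goods.

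Each of their algorithms cuts a low-dimensional space into cells and tests every cell. With $d$ agents there are $O((mS^2)^d)$ cells, and with $d$ chores there are $O(m^dn^{3d}S^{2d})$. These bounds are large even for small $d$, so we ask: *How much of the exponent is necessary?*

### 1.1 Contribution and Outline

Sect. 2 introduces the model. In Sect. 3 we reduce the number of cells to $O(m^{d-1}(nS)^{2d-3})$ for negative instances with $d\ge 2$ linear chores, and to $O(m^{d-1}S^{2d-3})$ for $d\ge2$ agents.

Our main result, in Sect. 4, is that both bounds are tight up to a factor depending only on $d$. We construct markets with this many isolated CEEI price vectors, all with different utility profiles. One might expect about $S^{d-1}$ equilibria, since there are $d-1$ relative chore prices and each utility function has $S$ segments. The true exponent is almost twice as large. In our markets each chore price stores two digits in base about $S$, and a single checksum lets the goods separate the two digits of all prices at once.

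A large number of equilibria does not by itself make it hard to find one. In Sect. 5 we show that time $f(n+m)N^{o(n+m)}$ is impossible for this task as well, unless End-of-Line has subexponential algorithms. Under this assumption, all three algorithms of [12] need an exponent linear in their parameter, even when agents and items are both few. The same construction works without chores, so the conclusion also applies to the SPLC goods markets of Devanur and Kannan [11]. The weaker Exponential Time Hypothesis for PPAD gives a slightly weaker bound.

### 1.2 Further Related Work

Cell decomposition was introduced for markets in [11]. It was used for linear mixed manna in [13], and Brânzei and Sandomirskiy [5] enumerate equilibria for linear chores. Our upper bound keeps the framework of [11,12] and merges cells that differ only in irrelevant comparisons. Linear chore division can have exponentially many equilibria in $\min(n,m)$ [3,4]. We are not aware of earlier lower bounds that capture the dependence on the number of segments. Chaudhury et al. [6] find one equilibrium of SPLC mixed manna by complementary pivoting.

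PPAD-hardness for SPLC goods persists for constant approximations [10], and equilibrium computation for linear chores was recently shown to be CLS-complete [15,16]. In these reductions the numbers of agents and items grow with the source instance, so they do not exclude time $f(n+m)\,\mathrm{poly}(N)$.

Sect. 5 builds on several known ideas. Embedding a path in a fixed-point problem is due to Hirsch, Papadimitriou, and Vavasis [14]. Moving one copy of a vertex while holding another fixed is used by Rubinstein [17]. Packing many bits into one variable is standard in parameterized lower bounds [7]. Confining prices to a narrow range and computing with their deviations goes back to [8,9].

## 2 Preliminaries

### 2.1 Markets with Mixed Manna

There are $n$ agents and $m$ divisible items of unit supply. Agent $i$ has utility $\sum_j f_{ij}(x_{ij})$. Each $f_{ij}$ is concave and piecewise linear on $[0,\infty)$, with $f_{ij}(0)=0$. It has at most $S$ segments, the last of which is unbounded. As in [12], its slopes $u_{ij1}>u_{ij2}>\cdots$ are all positive or all negative.

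An item is a *good* if some agent has positive slopes for it, and a *chore* otherwise. A chore $c$ is *linear* if $f_{ic}(x)=-D_{ic}x$ for all $i$. An instance is *negative* if no allocation of all items gives every agent non-negative utility. A sufficient condition is
$$\sum_j\max_i u_{ij1}<0. \tag{1}$$

Agent $i$ has a budget $e_i\neq0$, and in negative instances all budgets are negative. A *competitive equilibrium* (CE) consists of prices $p$ and an allocation $x$ of all items. Each bundle $x_i$ must cost exactly $e_i$ and maximize $i$'s utility among the non-negative bundles of cost at most $e_i$. A CEEI is a CE with equal budgets. Scaling all prices and budgets by a positive factor preserves equilibria. A CEEI exists in negative instances ([12, Theorem 1]; see also [6]) and in markets where all slopes are positive [1].

### 2.2 Optimal Bundles

**Proposition 1.** *A bundle $x_i$ of cost $e_i$ is optimal if and only if there is a multiplier $\lambda_i>0$ such that each $x_{ij}$ maximizes $\lambda_if_{ij}(x)-p_jx$ over $x\ge0$.*

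*Proof.* This is LP duality, with dual variable $1/\lambda_i$ for the budget constraint. If the dual variable were zero, then $x_i$ would maximize utility without any budget constraint. This forces $x_i=0$, which contradicts $e_i\ne0$. □

Call $\lambda_iu_{ijk}$ the *value* of a segment. An agent buys all of a segment whose value exceeds the price and none of a segment whose value is below it. If the two are equal, she may buy any part. In a CE, goods have positive prices and each chore $c$ has a positive *payment* $q_c=-p_c$.

An agent with a negative budget must do some chore. If all chores are linear, it follows that
$$\lambda_i=\max_c\, q_c/D_{ic}, \tag{2}$$
and she does only chores that attain the maximum.

The next two propositions concern negative instances with linear chores in which all agents have positive slopes for all goods. The first trades segments for agents.

**Proposition 2.** *Suppose all budgets are $-1$ and each utility function has at most $r(S-1)$ bounded segments. Then each agent can be replaced by $r$ agents, with budgets $-1/r$ and at most $S$ segments per function, without changing the set of equilibrium prices. Condition (1) is preserved.*

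*Proof.* The copies inherit the agent's disutilities for chores. For each good, distribute her bounded segments among the copies, at most $S-1$ each, and give every copy the unbounded segment. By (2), the copies have a common multiplier in every CE. Adding their bundles therefore gives a CE of the original market.

Conversely, take a CE of the original market and give each purchased part of a segment to a copy that owns the segment. Each copy must earn $1/r$ plus her spending on goods. These amounts are positive and sum to the original agent's earnings. Dividing her chores in these proportions gives a CE. □

**Proposition 3.** *Equilibria with two different isolated price vectors have different utility profiles.*

*Proof.* Suppose $(x,p)$ and $(x',p')$ have the same utility profile. Each $x_i$ costs at least $e_i$ at $p'$, since otherwise $i$ could add some good and beat $x'_i$. Summing over the agents shows that each $x_i$ costs exactly $e_i$ at $p'$. Every better bundle costs more than $e_i$ at both $p$ and $p'$. Hence $x$ is an equilibrium allocation for all prices between $p$ and $p'$. Isolation gives $p=p'$. □

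## 3 Enumerating All Equilibria

The decompositions of [12] compare every pair of segments of an item. It is enough to compare each segment with the item's price.

**Theorem 1.** *Fix $d\ge2$. Consider (i) negative instances with $d$ chores, all linear, or (ii) arbitrary instances with $n=d$ agents. The set of equilibrium prices is a union of*
$$O\big(m^{d-1}(nS)^{2d-3}\big)$$
*convex sets. Linear descriptions of these sets can be listed within this bound times a polynomial in the input length whose degree does not depend on $d$.*

*Proof.* We use coordinates $q\in\mathbb R^d_{>0}$. In case (i) they are the payments, the multipliers are given by (2), and "item" below means "good". In case (ii) we set $\lambda=q$ and consider all items.

**Types.** For an item $j$, let $p_j^+$ be the largest $t$ such that the segments of value at least $t$ have total length at least $1$. Define $p_j^-$ in the same way with total length greater than $1$. Given the multipliers, item $j$ can clear exactly at the prices in $[p_j^-,p_j^+]$. Both endpoints are segment values. Their absolute values are nondecreasing in $\lambda$ and homogeneous of degree one.

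The *type* of $q$ records, for each segment of each item $j$, whether its value is below, at, or above $p_j^+$, and likewise for $p_j^-$. In case (i) it also records the chores attaining (2) for each agent.

Within one type, $\lambda_i$ and $p_j^\pm$ are fixed linear functions of $q$, and the recorded linear relations characterize the type. If $p_j^-<p_j^+$, the allocation of $j$ is fixed: exactly the segments of value at least $p_j^+$ are bought. Spending on $j$ is then linear in the variable $p_j\in[p_j^-,p_j^+]$.

If $p_j^-=p_j^+$, introduce a variable for the money spent on each tied segment. It lies between $0$ and $p_j$ times the segment's length. In case (i), also introduce a variable for each agent's earnings from each chore attaining (2). All budget and clearing conditions are now linear. So the equilibrium prices of one type form a convex set, and it remains to count types.

**Types on a Line.** Multiply a subset of the coordinates of $q$ by $t$, and let $t$ increase from $0$ to $\infty$. Each $\lambda_i$ is first constant and then proportional to $t$, where either phase may be empty. By monotonicity and homogeneity, $|p_j^\pm|$ is nondecreasing and $|p_j^\pm|/t$ is nonincreasing.

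Hence $|p_j^\pm|/\lambda_i$ is nondecreasing in the first phase and nonincreasing in the second. Each recorded comparison therefore changes at most four times. Each agent's set of best chores changes at most twice. The line thus meets $O(mnS)$ types.

**Types in Higher Dimension.** Let $y=\log q$, taken modulo the all-ones direction. All comparisons between two segments of an item, or between two chores of an agent, are decided by a family $\mathcal H$ of $O(mn^2S^2)$ hyperplanes of the form $y_c-y_{c'}=\text{const}$. So the position of $y$ relative to $\mathcal H$ determines its type.

For small $\varepsilon>0$, the type of $y+\varepsilon w$ depends only on the type of $y$ and the weak order of the coordinates of $w$. Indeed, strict comparisons persist. The order of $w$ determines how ties between chores break, and then how the segments tied at $p_j^\pm$ are reordered. The segment lengths locate the new $p_j^\pm$ in this order. There are at most $d^d$ weak orders.

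A *flat* is a nonempty intersection of members of $\mathcal H$, or the whole space. Let $t_\ell$ be the maximum number of types on an $\ell$-dimensional flat. One-dimensional flats are lines of the kind just considered, so $t_1=O(mnS)$.

Let $F$ be a flat of dimension $\ell\ge2$. If no hyperplane cuts $F$ in a smaller flat, then $F$ has one type. Otherwise, walk within $F$ from any $y\in F$ straight towards such a hyperplane, and stop at the first point $y'$ that lies on one. Then $y$ has the same type as $y'+\varepsilon(y-y')$. Therefore
$$t_\ell\le1+d^d\,|\mathcal H|\,t_{\ell-1},$$
and $t_{d-1}=O\big(mnS\,(mn^2S^2)^{d-2}\big)$, as claimed.

The recursion is also an algorithm. On a line, evaluate the type at the crossings with $\mathcal H$ and in the intervals they delimit, and remove duplicates. On a larger flat, refine each type found on its subflats by each weak order. □

## 4 Markets with Many Equilibria

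We now show that Theorem 1 is tight in both cases. For case (ii), take $n=d$ below.

**Theorem 2.** *Fix $d\ge2$. Let $n\ge d$, $m\ge2d-1$, and $S\ge2$, with $S\ge3$ if $n<2d$. There is a negative instance with at most $n$ agents, at most $m$ items, at most $S$ segments per function, and exactly $d$ chores, all linear, that has*
$$\Omega\big(m^{d-1}(nS)^{2d-3}\big)$$
*isolated CEEI price vectors. Their utility profiles are pairwise different.*

The idea is as follows. Agent $0$ serves as a reference. The multiplier of every other agent $j$ encodes a coarse digit $a_j$ and a fine digit $b_j$. She has a group of goods, and her segments for them correspond to the coarse digits. The other non-reference agents buy amounts of these goods proportional to their own coarse digits.

If the coarse digits have a prescribed sum, the amount left for agent $j$ lies in her segment $a_j$. This cancels the coarse digit from the price of her goods, and agent $0$ can match the fine digit. The same sum condition works for all groups, so it costs only one digit in total.

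*Proof.* Let $k=d-1$, $h=\lfloor (m-d)/k\rfloor$, and $T=\lfloor n/d\rfloor(S-1)-1$. Then $h,T\ge1$, $h=\Omega(m)$, and $T=\Omega(nS)$. We construct a market with $d$ agents, at most $T+1$ bounded segments per function, and at least $h^kT^{2k-1}/k$ isolated CEEI price vectors. Propositions 2 and 3 then give the theorem.

**The Market.** Let $\sigma$ be the most frequent coordinate sum of vectors in $[T]^k$, and call the vectors with this sum *admissible*. There are at least $T^{k-1}/k$ of them.

Let $\delta>0$ be small. In this proof, $O(\cdot)$ hides polynomials in $d,h,T$, so an inverse-polynomial $\delta$ will suffice. Define
$$w(a)=1+\delta(ka-\sigma),\qquad v_b=\frac1{1+b\delta^2}\quad(b\in[hT]).$$

The agents are $0,1,\dots,k$. Each has her own chore, with disutility $h$ for her and $2h$ for everyone else. There are $k$ groups of $h$ goods. Every utility function for a good has first slope $1+1/d$ and last slope $1/2$. For a good in group $j\in[k]$, the remaining data are:

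| Agent | Length of first segment | Middle segments |
|---|---|---|
| $j$ | $k/d-\delta\sigma+\delta/2$ | slope $1/w(a)$, length $\delta$, for $a=1,\dots,T$ |
| $i\notin\{0,j\}$ | $\delta$ | slope $1/w(a-\frac12)$, length $\delta$, for $a=2,\dots,T$ |
| $0$ | $(1+\delta^2/2)/d$ | slope $v_b$, length $h\delta^2/d$, for $T$ indices $b$ |

In the last row, each $b\in[hT]$ is used on exactly one good of the group. The instance satisfies (1), because $kh(1+1/d)<dh$.

**Prices and Demands.** Fix an admissible vector $a$ and any $b\in[hT]^k$. Give every good in group $j$ the price $P_j=v_{b_j}$. Set
$$\lambda_0=1,\qquad \lambda_j=w(a_j)P_j\quad(j\in[k]),$$
and let chore $i$ pay $h\lambda_i$. All multipliers are $1+O(\delta)$. So (2) holds, and each agent's own chore is its unique maximizer. Assign that chore to her.

Consider a good in group $j$. For $i\notin\{0,j\}$ we have $P_j/\lambda_i=1/w(a_i)+O(\delta^2)$. This ratio lies strictly between $1/w(a_i+\frac12)$ and $1/w(a_i-\frac12)$, so agent $i$ demands exactly $\delta a_i$. Together these agents take $\delta(\sigma-a_j)$.

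Agent $0$ demands $1/d+O(\delta^2)$ of each good in the group. She buys the middle segments with index below $b_j$, and any part of segment $b_j$. Her average holding $y_j$ over the group can thus be any number with
$$\Big|y_j-\frac1{dP_j}\Big|\le\frac{\delta^2}{2d}. \tag{3}$$

Agent $j$ is indifferent on her middle segment $a_j$, which has midpoint $k/d-\delta(\sigma-a_j)$ and length $\delta$. The amount left for her is this midpoint plus $O(\delta^2)$. It lies in the interior of the segment, so the good clears.

**Budgets.** Let $E_i$ be agent $i$'s earnings minus her spending, divided by $h$. Then $E_0=1-\sum_jP_jy_j$. For $i\in[k]$,
$$E_i=w(a_i)P_i-P_i\big(1-y_i-\delta(\sigma-a_i)\big)-\delta a_i\sum_{j\ne i}P_j=P_iy_i+\theta_i,$$
where $\theta_i=\delta a_i\sum_{j}(P_i-P_j)=O(\delta^3)$. Hence all $E_i$ equal a common value $E$ if and only if
$$E=\frac{1+\sum_j\theta_j}{d},\qquad y_i=\frac{E-\theta_i}{P_i}\quad(i\in[k]). \tag{4}$$
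These values satisfy $y_i=1/(dP_i)+O(\delta^3)$, so (3) holds strictly. Dividing all prices by $hE>0$ gives a CEEI with budgets $-1$.

The ratios $P_j/\lambda_0$ and $\lambda_j/P_j$ determine $b$ and $a$. We have therefore found at least $(hT)^k\,T^{k-1}/k$ different equilibrium price vectors.

**Isolation.** Take an equilibrium whose prices are sufficiently close to one of these vectors. By (2) its multipliers $\lambda'$ are close as well. Rescale so that $\lambda'_0=1$.

All strict comparisons above persist. So everyone does her own chore, and the holdings $\delta a_i$ are unchanged. Agent $0$'s purchases in group $j$ can change only on segment $b_j$. Agent $j$ is thus still in the interior of segment $a_j$ on every good of the group, and these goods have the common price $P'_j=\lambda'_j/w(a_j)$.

Consequently (4) holds with $P'$ in place of $P$, and $y'_j$ is close to $y_j$. Agent $0$ then buys a proper, nonzero part of segment $b_j$, which forces $P'_j=v_{b_j}$. The two price vectors coincide. □

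## 5 Finding One Equilibrium

An End-of-Line instance consists of circuits $\mathrm{Succ},\mathrm{Pred}:\{0,1\}^\nu\to\{0,1\}^\nu$ with $\mathrm{Pred}(0)=0\ne\mathrm{Succ}(0)$. The task is to find an *endpoint*: a string $u$ with $\mathrm{Pred}(\mathrm{Succ}(u))\ne u$, or a string $u\neq0$ with $\mathrm{Succ}(\mathrm{Pred}(u))\ne u$. The size $s$ of the instance bounds the number of inputs, outputs, and gates, which have fan-in at most two. The Exponential Time Hypothesis (ETH) for PPAD [2,17] says that the problem requires time $2^{\tilde\Omega(s)}$.

**Theorem 3.** *Consider either negative instances with linear chores or markets with only goods. Let $d=n+m$, and let $N$ be the input length.*

*(a) If a CEEI can be computed in time $f(d)N^{o(d)}$ for some function $f$, then End-of-Line can be solved in time $O(2^{cs})$ for every $c>0$.*

*(b) If a CEEI can be computed in time $2^{\mathrm{poly}(d)}N^{O(d^{1-\gamma})}$ for some $\gamma\in(0,1)$, then ETH for PPAD fails.*

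*For negative instances, both statements also hold with $S=2$ and $d=m$.*

Excluding the conclusion of (a) is a stronger assumption than ETH for PPAD, which allows polylogarithmic losses in the exponent.

The proof passes through an intermediate problem. An *additive system* with parameters $K\le L$ consists of $L$-Lipschitz functions $\varphi_{ij}:\mathbb R\to\mathbb R$ for $i,j\in[K]$, with $\sum_j\sup|\varphi_{ij}|\le1$ for all $i$. The functions are given explicitly as rational piecewise polynomials of degree at most two. A *solution* is a vector $\xi$ with
$$\Big|\xi_i-\sum_j\varphi_{ij}(\xi_j)\Big|\le 1/L\qquad\text{for all }i.$$

### 5.1 From End-of-Line to Additive Systems

**Lemma 1.** *Given an End-of-Line instance and $k\in[s]$, one can construct an additive system with $K=O(k)$ and $L=(k2^{s/k})^{O(1)}$ in time $\mathrm{poly}(s,L)$. Every solution yields an endpoint in polynomial time.*

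*Proof.* Let $w=\lceil s/k\rceil$ and $Q=k2^w$. We use functions whose values and Lipschitz constants are $Q^{O(1)}$, and we allow error $\varepsilon$ in each equation. Scaling all variables down by $Q^{O(1)}$ then gives the required normalization.

Norms and distances are in $\ell_1$. We write $X\approx X'$ if their distance is at most $\varepsilon Q^{O(1)}$. We take $\varepsilon=Q^{-C}$, with a constant $C$ so large that every such error below is less than $1/100$.

**Evaluating Circuits.** Cut each $\nu$-bit string into $k$ words of at most $w$ bits. This identifies the strings with a box $V\subset\mathbb Z^k$. A *table* is a function on a range of integers. We extend it to be constant within distance $1/4$ of each of these integers, linear in the gaps, and constant outside the range.

Split the gates of a circuit, in topological order, into at most $k$ blocks of at most $w$ gates. Each block gets two variables. The first encodes the at most $2w$ bits that the block reads from outside. It is a sum of tables, one for each input word and each earlier block, which extract the required bits and shift them into position. The second encodes the values of the block's gates and is a table of the first. The output words are again sums of tables.

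This uses $O(k)$ variables. If the input is within $1/4$ of a point of $V$, then by induction every variable is within $\varepsilon$ of its correct value. Errors do not accumulate, because tables are flat near integers.

**The Equations.** The main variables are $y=(a,b)\in\mathbb R^k\times\mathbb R^k$ and $z,t\in\mathbb R$. Let $A$ be the computed output of $\mathrm{Succ}$ on $a$, and $B$ that of $\mathrm{Pred}$ on $b$. Obtain $\hat a,\hat b$ by applying the identity table to each coordinate. Thus $\hat a=u$ whenever $a$ is within $1/4$ of $u\in V$.

Write $[x]_\alpha^\beta$ for $x$ clipped to $[\alpha,\beta]$, and $x_+=\max(x,0)$. Define
$$
\begin{aligned}
&\tau=[t-3]_0^1,\qquad \mu=[z+\tfrac12]_0^1,\qquad g(a)=[\,2-4\|a\|\,]_0^1,\\
&r=\min\{1,\,t-2,\,5-t\}+2g(a)(3-t)_+,\\
&Y^+=\big(\hat a,\ \hat a+\tau(A-\hat a)\big),\qquad Y^-=\big(\hat b+\tau(B-\hat b),\ \hat b\big),\\
&\Delta^+=\operatorname{dist}(a,V)+\|y-Y^+\|+|z-r|+(-z)_+,\\
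&\Delta^-=\operatorname{dist}(b,V)+\|y-Y^-\|+|z+r|+z_++g(b),
\end{aligned}
$$
and let $\Delta=\min(\Delta^+,\Delta^-)$. The equations are
$$y=[t]_0^1\big(\mu Y^++(1-\mu)Y^-\big),\quad z=\big[z+r-|z|\big]_{-2}^{5},\quad t=\big[t+\tfrac1{20}-\Delta\big]_0^6. \tag{5}$$
Informally, an edge $(u,v)$ climbs from $(u,u)$ to $(u,v)$ on the branch $z=r$ and descends to $(v,v)$ on the branch $z=-r$. The quantity $\Delta$ measures the distance from this curve.

These formulas have constant depth and use $O(k)$ sums, univariate functions, minima, and products. We give each intermediate result a variable, using $2\min(x,x')=x+x'-|x-x'|$ and $4xx'=(x+x')^2-(x-x')^2$.

Tables and clipping bound $A,B,\hat a,\hat b,t,z,\tau,\mu$, and $g$. This in turn bounds $r$, $Y^\pm$, $y$, and then all remaining quantities by $Q^{O(1)}$. So we can make each univariate function constant outside an interval of length $Q^{O(1)}$ without affecting its value in any approximate solution. Since the depth is constant, every approximate solution satisfies (5) up to $\approx$.

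We have $r<4.1$, so the upper clipping of $z$ is never active. If the lower clipping is active, then $z\approx-2$. Hence
$$z\ge-3/2\ \Longrightarrow\ |z|\approx r. \tag{6}$$
We show that the point of $V$ nearest to $a$ or the one nearest to $b$ is an endpoint. Suppose neither is.

**Claim: If $\Delta\le1/10$, then $\Delta\approx0$.** Choose a sign $\sigma$ with $\Delta^\sigma\le1/10$.

First suppose that $\sigma=+$, $\hat a=0$, and $t<3$. Then $r=4-t>1$ and $z\ge0.9$. So $z\approx r$, $\mu=1$, and $y\approx Y^+=0$. This gives $\Delta^+\approx0$.

In every other case with $t<3$, the point $y$ is within $1/10$ of $Y^\sigma=(u,u)$ for some $u\in V\setminus\{0\}$. For $\sigma=-$, the term $g(b)$ is what excludes $u=0$. It follows that $g(a)=0$.

So in all remaining cases $r=\min\{1,t-2,5-t\}$. Since $-0.1\le\sigma z\le r+0.1\le1.1$, (6) gives $|z|\approx r$. In particular $t>1$, so $[t]_0^1=1$.

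If $|z|\ge1/2$, then $z$ has sign $\sigma$, and (5) gives $y\approx Y^\sigma$. Hence $\Delta^\sigma\approx0$.

If $|z|<1/2$, then $r<1$, which leaves two possibilities.

- If $t<3$, then $\hat a=\hat b=u\ne0$ and $Y^+=Y^-=(u,u)$.
- If $t>4$, then $Y^\sigma\approx(u,v)$ for some $u,v\in V$, and so $\hat a=u$ and $\hat b=v$. For $\sigma=+$ we have $v=\mathrm{Succ}(u)$. As $u$ is no endpoint, $\mathrm{Pred}(v)=u$. Also $v\ne0$, because $\mathrm{Pred}(0)=0\ne\mathrm{Succ}(0)$. For $\sigma=-$ we have $u=\mathrm{Pred}(v)$ and $v\ne0$. As $v$ is no endpoint, $\mathrm{Succ}(u)=v$.

In both cases $Y^+\approx Y^-\approx(\hat a,\hat b)\in V^2$ with $\hat b\ne0$. By (5), $y\approx Y^\pm$. Thus $\Delta^+\approx0$ if $z\ge0$, and $\Delta^-\approx0$ otherwise. This proves the claim.

**Conclusion.** If $\Delta\approx0$, the last equation of (5) forces $t\approx6$. Then $r\approx-1$, which contradicts $\Delta^\pm\ge-r$.

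So $\Delta>1/10$, and the same equation forces $t\approx0$. Then $y\approx0$, $Y^+=0$, and $r\approx4$. For negative $z$ we would have $z+r-|z|\ge z+1.9$, which violates (5). Hence $z\approx r$ and $\Delta^+\approx0$, again a contradiction. □

### 5.2 From Additive Systems to Markets

**Lemma 2.** *Given an additive system, one can construct two markets in time polynomial in $L$ and the length of the system. Both have $n=2K+1$ agents and $n+1$ goods. The first has no chores. The second is negative and has $n$ linear chores. Every CEEI of either market yields a solution in polynomial time.*

*Proof.* We may assume that $L\ge2$ is an integer. Let $\delta=(10L)^{-C}$ for a large constant $C$. The notation $O^*(\cdot)$ hides a polynomial in $L$ that does not depend on $C$.

**Prescribing a Demand.** Take a scale $v>0$, an interval $[\alpha,\beta]$, and a nondecreasing function $G$ with $G(\alpha)>0$. Let $\omega_l=\alpha+l\delta^5$ run through the interval. The *staircase utility* for these data has slope $v/\omega_l$ between the quantities $G(\omega_{l-1})$ and $G(\omega_l)$. Its first segment starts at $0$, its last slope $v/\beta$ continues forever, and empty segments are dropped.

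An agent with multiplier $\lambda$ who faces price $p$ has *ratio* $\omega=v\lambda/p$. By Proposition 1, $\omega\le\beta$ in equilibrium, and she buys nothing if $\omega<\alpha$. Otherwise her demand $x$ satisfies
$$x\le G(\omega)\ \text{ if }\omega<\beta,\qquad x\ge G(\omega-\delta^5)\ \text{ if }\omega>\alpha. \tag{7}$$

**The Markets.** The agents are $0$ and a pair $i,\bar i$ for each $i\in[K]$. Write $\langle x\rangle=[x]_{-2}^2$. For agents $a,b$ with $b\ne0$, define functions $\psi_{ab}$ by
$$\psi_{ij}(x)=L\langle x\rangle-\varphi_{ij}(\langle x\rangle),\qquad \psi_{i\bar j}(x)=L\langle x\rangle,\qquad \psi_{\bar i i}(x)=\langle x\rangle,$$
and let all others be zero. They are nondecreasing and $2L$-Lipschitz, and $\sum_b\sup|\psi_{ab}|\le\Psi:=4KL+1$.

Let $\chi=0$ in the first market and $\chi=1$ in the second. Put $c=1/(n+1)$ and $\kappa=\chi+c\delta^3$. The items are as follows.

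- One *common good*. Every agent has the staircase utility with scale $v=n/2$, interval $[0.9,1.1]$, and $G(\omega)=1/n+\kappa(\omega-1)/v$.
- One *signal good* for each agent $a$. All agents have staircase utilities with scale $\delta^2$ and interval $[1/2,2]$. Let $c_{aa}=2c$ and $c_{ab}=c$ for $b\ne a$, so that $\sum_bc_{ab}=1$. Agents $b\neq0$ and agent $0$ use, respectively,
$$G_{ab}(\omega)=c_{ab}+\delta^3\psi_{ab}\Big(\frac{\omega-1}\delta\Big),\qquad G_{a0}(\omega)=c_{a0}+\delta^3\Big[\frac{\omega-1}{\delta^2}\Big]_{-\Psi-1}^{\Psi+1}.$$
- If $\chi=1$, one chore for each agent, with disutility $1$ for her and $1.05$ for everyone else.

Each function has $O(\delta^{-5})$ segments. For $\chi=1$, condition (1) holds because $5n/9+2n\delta^2<n$.

Take any CEEI and any multipliers for it; these can be computed by linear programming. Scale so that $\lambda_0=1$, and set
$$\xi_a=(\lambda_a-1)/\delta,\qquad R_a=\sum_{b\ne0}\psi_{ab}(\xi_b).$$
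Let $p$ be the price of the common good, and let $\omega_a=v\lambda_a/p$ be the ratios for it. We show that $(\xi_i)_{i\in[K]}$ is a solution.

**Step 1: All $\omega_a$ lie in $[0.9,1.1]$.** The upper bound always holds. Since the common good clears, (7) gives $\max_a\omega_a\ge1$ and $\min_a\omega_a\le1+\delta^5$.

If $\chi=1$, the multipliers are within a factor $1.05$ of each other by (2), and the lower bound follows. If $\chi=0$, the common budget is at least $p/n\ge\lambda_{\max}/2.2$. All signal goods together cost at most $2n\delta^2\lambda_{\max}$. So everyone buys some of the common good, and $\omega_a\ge0.9$. In both markets, all multipliers lie in $[9/11,11/9]$.

**Step 2: The signal goods compute $R$.** Let $p_a$ be the price of signal good $a$, and let $\rho=\delta^2/p_a$. Agent $b$ has ratio $\rho\lambda_b$ for this good. By (7), total demand would exceed $1$ at $\rho=1+(\Psi+1)\delta^2$, and it would be below $1$ at $\rho=1-(\Psi+1)\delta^2$. Demand is monotone in $\rho$, so $\rho$ lies between these values.

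All ratios are therefore interior, and $(\rho\lambda_b-1)/\delta=\xi_b+O^*(\delta)$. The clearing condition becomes $(\rho-1)/\delta^2+R_a=O^*(\delta)$, which gives
$$p_a=\delta^2+\delta^4R_a+O^*(\delta^5).$$
Each holding is $c_{ab}+O^*(\delta^3)$. Hence agent $a$ spends
$$C_1+c\delta^4R_a+O^*(\delta^5) \tag{8}$$
on all signal goods together, where $C_1$ does not depend on $a$.

**Step 3: The multipliers are close.** Let $a$ have the largest multiplier and $b$ the smallest, and suppose $\lambda_a>\lambda_b$. For the common good,
$$pG(\omega_a)=p/n+\kappa(\lambda_a-p/v), \tag{9}$$
and likewise for $b$. By Step 1, the lower bound in (7) applies to $a$ and the upper bound to $b$. Together with (8), this shows that $a$ spends at least $\kappa(\lambda_a-\lambda_b)-O^*(\delta^4)$ more on goods than $b$.

On the other hand, this difference is at most $\chi(\lambda_a-\lambda_b)$. For $\chi=0$ this is because budgets are equal. For $\chi=1$, (2) shows that $\lambda_a$ is the largest payment, and that an agent does someone else's chore only if its payment is the largest. Agent $a$ does only her own chore, so she earns at most $\lambda_a$. Since $q_b\le\lambda_b<\lambda_a$, agent $b$ does all of her own chore, so she earns at least $q_b=\lambda_b$. Equal budgets give the bound.

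Thus $c\delta^3(\lambda_a-\lambda_b)\le O^*(\delta^4)$, and all multipliers are $1+O^*(\delta)$. In particular, all ratios for the common good are interior. If $\chi=1$, every agent does exactly her own chore and earns her multiplier.

**Step 4: Reading the solution.** Spending on goods minus $\chi\lambda_a$ is now the same for all agents $a$. By (7), (8), and (9), so is $c\delta^3\lambda_a+c\delta^4R_a$, up to $O^*(\delta^5)$. Comparing with agent $0$, for whom $R_0=0$, gives
$$\xi_a=-R_a+O^*(\delta).$$
For $a=\bar j$ this says $\xi_{\bar j}=-\langle\xi_j\rangle+O^*(\delta)$. The terms with coefficient $L$ in $R_i$ therefore cancel up to $O^*(\delta)$, and
$$\xi_i=\sum_j\varphi_{ij}(\langle\xi_j\rangle)+O^*(\delta).$$
For large $C$ the error is at most $1/L$. Then $|\xi_i|\le2$ for all $i$, so the clipping has no effect and $\xi$ is a solution. □

*Proof of Theorem 3.* For each $k\in[s]$, Lemmas 1 and 2 give a market with $d=O(k)$ whose length and construction time are $(s2^{s/k})^{O(1)}$. It has a CEEI, and every CEEI yields an endpoint.

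For (a), fix $k$. The total running time is $2^{\eta_ks}\,\mathrm{poly}(s)$, where $\eta_k\to0$ as $k\to\infty$. Choose $k$ with $\eta_k<c$.

For (b), take $k=\lceil s^\beta\rceil$, with $\beta\in(0,1/2)$ so small that the factor $2^{\mathrm{poly}(d)}$ is $2^{O(\sqrt s)}$. The total time is then $2^{O(s^{1-\beta\gamma})}$.

Finally, Proposition 2 reduces the negative instance to $S=2$. It keeps the items and increases the length only polynomially. □

**Remark.** Theorem 2 fixes the exponent $2d-3$ for the number of equilibria. For finding one equilibrium, Theorem 3 fixes the exponent only up to a constant factor, and only conditionally. It remains open whether one equilibrium of a negative instance with $d$ linear chores can be found in time $N^{d+O(1)}$. The exact order of the number of equilibria for a constant number of items is also open.
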